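# FirstMark: A Square-Root Law for Identifying the First Watermarker of a Table with Independent Cell Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A radioactive watermark stays in a synthetic table after a generative model is retrained on it. If the party who retrains is itself a registered owner, it can add a second watermark. We determine the distortion needed to tell which watermark came first, using only the suspicious table and independently drawn keys.

In our model the host distribution has $N$ independent cell parameters, and distortion is Wasserstein-1 distance. The adversary is computationally unbounded and may spend a small constant fraction of the distance between two independent hosts. If it has no key, changing $O(\log(M/\alpha))$ parameters identifies the owner among $M$ with error $\alpha$. If it has one key of its own, we prove that **every** scheme needs distortion equivalent to changing $\Omega(\sqrt{N\log(1/\alpha)})$ parameters, and we give a scheme, **FirstMark**, that matches this bound. These bounds hold for large $N$, $e^{-cN}\le\alpha\le1/3$ and $2\le M\le e^{\sqrt N}$. For categorical hosts we also find the exact attack budget beyond which no scheme of vanishing distortion works: half the distance between independent hosts.

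## 1 Introduction

Organizations that cannot publish their records often release tables drawn from a generative model. A recipient can fit a new model to such a table and sell fresh rows. A watermark that survives this retraining is called *radioactive* [14]. Che et al. [5] recently proposed RaMark, which obtains radioactivity by placing a keyed sinusoidal dependency in the row distribution. They argue that the mark persists when the attacked distribution is close in Wasserstein-1 distance. They evaluate it with a provider that holds the keys of $10^5$ independent owners and must name the owner of a suspicious table.

The adversary in [5] holds no key. With so many owners, however, the adversary may well be one of them. It can then mount a **re-marking attack**: retrain on the victim's table and embed its own watermark while sampling. Radioactivity keeps the victim's mark, so the provider finds two. It must now decide which came first. We call this the problem of **priority**.

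We ask how far radioactive tracing can be strengthened to cover this attack. We answer the question for hosts with $N$ independent cell parameters, independently drawn keys, and computationally unbounded adversaries. The attack budget is a constant fraction of the distance between independent hosts. There are three contributions.

First, we prove a lower bound for all schemes, including those whose embedding depends arbitrarily on the host. If the embedding distortion is equivalent to changing $o(\sqrt N)$ parameters, the provider errs with probability at least $1/2-o(1)$. For $e^{-cN}\le\alpha\le1/3$, error $\alpha$ requires $\Omega(\sqrt{N\log(1/\alpha)})$. The attack ages the victim's mark until one more mark barely disturbs it, and then inserts a mark of the same apparent age.

Second, we show that priority is achievable at this cost when the constant in the attack budget is small enough and $M\le e^{\sqrt N}$. FirstMark examines the cells where two keys collide. To make its own mark convincing, the adversary has to win these collisions, and winning them shows that it came second.

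Last, we bound the attack budget that any scheme of vanishing distortion can tolerate. For categorical hosts the limit is exactly half the distance between independent hosts, and FirstMark works up to it.

**Why priority matters for data security.** Surviving retraining and identifying the owner have different prices. For a family of densities on $[0,1]^d$ and attack budget $\delta$, tracing a keyless adversary costs $O(\delta^{1+d})$ at fixed $M$ and $\alpha$. Once the adversary has a key, the optimal cost is $\Theta(\delta^{1+d/2})$. A watermark calibrated only to survive retraining can therefore be polynomially too weak.

**Paper organization.** Section 2 discusses earlier work. Section 3 defines the host model and FirstMark. Section 4 gives the threat model, the attacks and the theorems. Section 5 concludes, and Appendix A contains the proofs.

## 2 Related Work

The closest work falls into two groups: **ownership disputes** and **limits of robust watermarking**.

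*Ownership disputes.* Craver et al. [6] showed that a robust watermark alone does not establish ownership, because a rival can construct a competing claim. Later work formalized dispute protocols [1] and reduced false claims [15]. Zmudzinski et al. [19] study forensic detection of re-embedding in audio. For generated images, re-watermarking has been used to erase marks [4] and to create coexisting marks [20]. PACT [12] settles overwriting by checking when keys were registered. Our provider has no originals or timestamps. We know of no earlier upper or lower bound on the distortion needed to recover the order against an arbitrary adversary.

*Limits of robust watermarking.* Li et al. [8] show that attribution among $M$ independent keys needs a text length proportional to $\log M$. Their model explicitly excludes adversarial edits that use keys. Francati et al. [7] find the critical corruption rate for removal in a coding model, which is $1/2$ for binary strings. Generic removal attacks use added noise [18] or quality-preserving random walks [17]. Removal cannot give our lower bound: by Theorem 1, marks much cheaper than $\sqrt N$ already withstand every keyless attack.

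We borrow several ideas. Overwriting a secret sparse set of positions is classical in database watermarking [2]. Our attack begins with metric-privacy noise [3], used as in [18]. Penalizing mutual information by distortion resembles the privacy funnel [10], and using information as a bounded potential resembles correlation rounding [13]. We also use Talagrand's transportation inequality [16] and the forward–backward martingale decomposition of Lyons and Zheng [9], in the manner of [11]. The new steps are the collision rule and the use of these tools to make two keys nearly exchangeable.

## 3 The FirstMark Method

The **central principle** of FirstMark is that the owner is the party whose mark is strong overall but loses where it collides with another strong mark. We describe the host model, then detection, then embedding.

### 3.1 Mapping a Row Distribution to a Vector

Rows lie in a compact metric space $\mathcal X$ that contains disjoint cells $\mathcal X_1,\dots,\mathcal X_N$. Cell $i$ carries two probability distributions $P_i^0$ and $P_i^1$. For $\theta\in[0,1]^N$, let

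$$P_\theta=\frac1N\sum_{i=1}^N\big((1-\theta_i)P_i^0+\theta_iP_i^1\big).$$

The **host** is the distribution of the unmarked generator. It equals $P_\theta$, where the $\theta_i$ are drawn independently from a public law $\tau$ on $[0,1]$. Put $\Delta=\mathbb E|\theta_1-\theta_2|\le1/2$, and assume $\Delta>0$.

We assume that $W_1(P_i^0,P_i^1)\le L_+$ for every $i$. We also assume that there are functions $f_i$, vanishing outside $\mathcal X_i$, such that

$$\int f_i\,dP_i^y=y-\tfrac12\quad(y=0,1),\qquad \sum_i|f_i(x)-f_i(x')|\le\frac{\operatorname{dist}(x,x')}{L_-}.$$

For any distribution $P$ on $\mathcal X$, the **readout** $\rho_i(P)$ is $\frac12+N\int f_i\,dP$, clipped to $[0,1]$. Write $\|v\|=\frac1N\sum_i|v_i|$. Then

$$\rho(P_\theta)=\theta,\qquad \|\rho(P)-\rho(P')\|\le\frac{W_1(P,P')}{L_-},\qquad W_1(P_\theta,P_{\theta'})\le L_+\|\theta-\theta'\|. \tag{1}$$

The middle inequality follows by integrating over an optimal coupling. The last follows by transporting mass within each cell. In particular, $L_-\le L_+$.

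**Example 1 (categorical tables).** A row consists of a category $i\in[N]$ and a label $y\in\{0,1\}$, and $\theta_i$ is the label frequency in category $i$. Use the discrete metric, so that $W_1$ is total variation distance. With $f_i(i,y)=y-\frac12$ we have $L_-=L_+=1$.

**Example 2 (local sinusoidal dependencies).** Divide $[0,1]^d$ into $N=h^{-d}$ cubes of side $h$, and let $\psi(x)=\prod_j\sin(2\pi x_j/h)$. On cube $i$, give $P_i^0$ and $P_i^1$ the densities $N(1-\psi)$ and $N(1+\psi)$, and put $f_i=2^{d-1}\psi$. Since $\psi$ vanishes on the cube boundaries, every sum $\sum_i\pm f_i$ is Lipschitz with constant $2^d\pi\sqrt d/h$. We may therefore take $L_-=h/(2^d\pi\sqrt d)$ and $L_+=h\sqrt d$.

### 3.2 Watermark Detection

The scheme has a density $p\in(0,1]$ and a margin $g\in(0,\Delta/6)$. The **secret key** of owner $j$ is $K_j=(S_j,U_j)$. The set $S_j\subseteq[N]$ contains each cell independently with probability $p$. The vector $U_j\sim\tau^{\otimes N}$ is independent of $S_j$.

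**Algorithm 1 (detection).** The input is a suspicious distribution $R$ and the keys.

1. Compute $r=\rho(R)$.
2. Call $j$ a *candidate* if $\sum_{i\in S_j}|r_i-U_{j,i}|\le pN(\Delta/2-2g)$.
3. For distinct candidates $j$ and $l$, compute
$$D_{jl}=\sum_{i\in S_j\cap S_l}\big(|r_i-U_{j,i}|-|r_i-U_{l,i}|\big).$$
4. Return the candidate $j$ that has $D_{jl}>0$ for every other candidate $l$. If there is none, return $\bot$.

At most one candidate qualifies, because $D_{jl}=-D_{lj}$.

### 3.3 Watermark Embedding

**Algorithm 2 (embedding).** The input is a key $(S,U)$ and the generator.

1. Draw a row from the generator.
2. If it lies in a cell $i\in S$, replace it by a draw from $(1-U_i)P_i^0+U_iP_i^1$.
3. Return the row.

The released distribution is $P_\xi$, where $\xi_i=U_i$ for $i\in S$ and $\xi_i=\theta_i$ otherwise. Given $S$, the vector $\xi$ has law $\tau^{\otimes N}$. The release is therefore independent of the marked positions.

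*Scope of application.* The guarantees concern the host model above, and each key marks one host. We state them for distributions. Appendix A.5 shows that the main result also holds when the parties see only $O(N)$ rows.

## 4 Robustness against Re-Marking

### 4.1 Adversary's Goal and Threat Model

A general **scheme** consists of a key distribution, an embedder and a verifier. The embedder maps a host and a key to any distribution on $\mathcal X$. The verifier maps $M\ge2$ keys and a suspicious distribution to an element of $[M]\cup\{\bot\}$. Both may be randomized and computationally unbounded.

The provider draws $K_1,\dots,K_M$ from the key distribution, independently of one another and of $\theta$. Owner $o$ releases $Q=\mathrm{Emb}(P_\theta,K_o)$. The **cost** $\varepsilon$ and the **normalized cost** $k$ are

$$\varepsilon=\mathbb E\,W_1(P_\theta,Q),\qquad k=N\varepsilon/L_-.$$

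By (1), $k$ bounds the expected total change in the $N$ readouts.

The adversary knows the scheme, the distribution $Q$, and the keys of a fixed set of $q$ other owners. It is not given $\theta$ or $K_o$, and it cannot query the verifier. It outputs a distribution $R$, for instance that of a retrained model. Define

$$\mathrm{err}_q(\delta)=\sup\ \Pr\big[W_1(Q,R)\le\delta\text{ and the verifier does not return }o\big].$$

The supremum is over $o$, the set of keys held, and the attack. Ordinary retraining is the case $q=0$. Re-marking by a registered owner $t\ne o$ is the case $q=1$.

### 4.2 Re-Marking Attacks

All our attacks aim at the following symmetry.

**Lemma 1.** Suppose the law of $(K,K',R)$ is unchanged when $K$ and $K'$ are exchanged. Give the verifier $R$, with $K$ in position $o$, $K'$ in position $t$, and fresh keys elsewhere. For at least one of $(o,t)=(1,2)$ and $(2,1)$, it returns $o$ with probability at most $1/2$.

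*Proof.* Its input has the same law in both cases, and the outputs $1$ and $2$ are mutually exclusive. ∎

*Re-embedding.* Suppose a scheme reweights the host by a positive keyed factor, so that $\mathrm{Emb}(P,K)\propto w_KP$. Embedding again gives $R\propto w_{K_o}w_{K_t}P_\theta$, and Lemma 1 applies at every watermark strength. Exact reweighting by RaMark's watermark likelihood has this form. Its guided sampler need not, but that sampler is covered by Theorems 2 and 3.

*Midpoint attack.* The adversary marks an independent host with its own key and mixes the two releases in equal proportion. This is symmetric for every scheme, but it needs a large budget.

*Aging attack.* A general embedder may record the order of the marks, so re-embedding is not enough. Adding noise weakens this record, but it also makes the victim's mark look older than a fresh one. Our attack runs a random walk whose steps insert or undo marks of random decoy keys. Any disturbance that a step causes uses up information about the victim's key. That information is bounded, so at some time a further step causes little disturbance. The adversary stops there and uses optimal transport to insert its own mark with exactly the law of the aged one.

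### 4.3 Robustness Analysis

We first give the guarantee for FirstMark, and then two limits that hold for all schemes. All statements use the model of Sections 3.1 and 4.1.

**Theorem 1 (FirstMark establishes priority).** Let $\delta\le L_-(\Delta/2-3g)$. FirstMark has cost at most $p\Delta L_+$, and for $0\le q<M$,

$$\mathrm{err}_q(\delta)\le 2M e^{-g^2pN/3}+q\,e^{-2g^2p^2N}.$$

On a distribution independent of the keys, it returns $\bot$ with probability at least $1-Me^{-g^2pN/3}$.

The first term depends on the number of marked cells, about $pN$. The second depends on the number of collisions between two keys, about $p^2N$. The next theorem shows that no scheme avoids a term of the second kind.

**Theorem 2 (Square-root lower bound).** Let $a=\delta/L_+\in(0,1]$. Every scheme of normalized cost $k$ satisfies the following.

**(a)** $\displaystyle \mathrm{err}_1(\delta)\ge\frac12-\frac9a\Big(\frac{k+1}{\sqrt N}\Big)^{1/4}.$

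**(b)** If $N\ge N_0$ and $k\le cN$, then $\mathrm{err}_1(\delta)\ge\exp\big(-C(1+k^2/N)\big)$. The positive constants $c,C,N_0$ depend only on $a$.

**Theorem 3 (Limit on the attack budget).** Let $\gamma>0$ and $\delta\ge L_+(\Delta/2+\gamma)$. Every scheme of cost $\varepsilon$ satisfies

$$\mathrm{err}_1(\delta)\ge\frac12-e^{-2\gamma^2N}-\frac{2\varepsilon}{\gamma L_+}.$$

Theorems 1 and 2 together determine the optimal cost.

**Corollary 4 (The cost of priority).** Fix $\tau$, the ratio $L_+/L_-$, and the ratio $\delta/L_-\in(0,\Delta/2)$. There is $c>0$ such that, for large $N$, $e^{-cN}\le\alpha\le1/3$ and $2\le M\le e^{\sqrt N}$, the infimum of the costs of schemes with $\mathrm{err}_1(\delta)\le\alpha$ is

$$\Theta\Big(L_-\sqrt{\frac{\log(1/\alpha)}{N}}\Big).$$

In the same range, cost $O(L_-\log(M/\alpha)/N)$ suffices for $\mathrm{err}_0(\delta)\le\alpha$.

**Remark 1 (Utility–priority trade-off).** In Example 2 with $d$ fixed, $L_-\asymp\delta$ and $N\asymp\delta^{-d}$. Tracing a keyless adversary then costs $O(\delta^{1+d}\log(M/\alpha))$. Priority costs $\Theta(\delta^{1+d/2}\sqrt{\log(1/\alpha)})$.

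**Remark 2 (Critical budget).** Consider Example 1 with $M$ and $\alpha$ fixed. For fixed $\delta<\Delta/2$, cost $O(N^{-1/2})$ suffices. For fixed $\delta>\Delta/2$, every scheme of cost $o(1)$ has error at least $1/2-o(1)$. When $\tau$ is uniform on $\{0,1\}$, the critical budget is $1/4$. This is half the critical rate for removal in the binary model of [7].

**Remark 3 (Reach of the lower bound).** Theorem 2 assumes nothing about the structure of the embedder or the false-positive rate of the verifier. It does require independent keys and a provider that keeps no record of the releases. We do not claim that the aging attack is computationally efficient.

## 5 Conclusion

For hosts with $N$ independent cell parameters and independently drawn keys, the first watermarker can be identified from the suspicious distribution and the keys alone. In the range of Corollary 4, the optimal normalized cost is $\Theta(\sqrt{N\log(1/\alpha)})$. Surviving a keyless adversary costs only $O(\log(M/\alpha))$.

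We leave open whether the lower bound extends to hosts with strongly dependent parameters, and whether a polynomial-time attack can attain it.

## Appendix A. Theoretical Analysis and Proofs

Logarithms are natural. The symbol $|\cdot|_2$ denotes the unnormalized Euclidean norm, and $W_2$ is taken with respect to it.

### A.1 Proof of Theorem 1

By (1), the cost is at most $L_+\mathbb E\|\xi-\theta\|=p\Delta L_+$.

We use Bernstein's inequality in the following form. Suppose independent summands each lie within $1$ of their means and have total variance at most $v$. Then a deviation of $z$ in a given direction has probability at most $\exp(-z^2/(2v+2z/3))$. In particular, take summands in $[0,1]$ with total mean at most $pN$. A deviation of $gpN$ then has probability at most $\beta:=e^{-g^2pN/3}$.

Let $\mathcal F$ be generated by $\xi$, all keys other than $K_o$, and the adversary's randomness. The vector $r=\rho(R)$ is $\mathcal F$-measurable, and $S_o$ is independent of $\mathcal F$.

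**(I) The owner is a candidate.** If $W_1(Q,R)\le\delta$, then $\|r-\xi\|\le\Delta/2-3g$ by (1). The owner's score is $\sum_{i\in S_o}|r_i-\xi_i|$, whose mean given $\mathcal F$ is $pN\|r-\xi\|$. On this event it exceeds the threshold with conditional probability at most $\beta$.

**(II) Keys that the adversary does not hold are not candidates.** Such a key $K_l$, $l\ne o$, is independent of $r$. For independent $U,U'\sim\tau$ and every real $x$,

$$2\,\mathbb E|x-U|\ge\mathbb E|U-U'|=\Delta.$$

The score of $l$ therefore has mean at least $pN\Delta/2$ given $r$. So $l$ is a candidate with probability at most $\beta$. This also proves the last assertion of the theorem.

**(III) A held key that is a candidate wins the collisions.** Let the adversary hold $K_t$. This key is independent of $\xi\sim\tau^{\otimes N}$. Except with probability $2\beta$,

$$|S_t|\le2pN,\qquad \sum_{i\in S_t}|\xi_i-U_{t,i}|\ge pN(\Delta-g).$$

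Condition on $\mathcal F$, and suppose that these inequalities hold and that $t$ is a candidate. Put $w_i=|r_i-\xi_i|-|r_i-U_{t,i}|\in[-1,1]$. The triangle inequality gives $w_i\ge|\xi_i-U_{t,i}|-2|r_i-U_{t,i}|$. Hence

$$\sum_{i\in S_t}w_i\ge pN(\Delta-g)-2pN(\Delta/2-2g)=3gpN.$$

Now $D_{ot}=\sum_{i\in S_t}\mathbf 1\{i\in S_o\}w_i$. Its conditional mean is at least $3gp^2N$, and its conditional variance is at most $2p^2N$. Since $g<1/4$,

$$\Pr[D_{ot}\le0\mid\mathcal F]\le\exp\Big(-\frac{9g^2p^2N}{4+2g}\Big)\le e^{-2g^2p^2N}.$$

If $W_1(Q,R)\le\delta$ and none of the exceptional events occurs, Algorithm 1 returns $o$. These events have total probability at most $2M\beta+qe^{-2g^2p^2N}$. ∎

### A.2 Making Two Keys Nearly Exchangeable

Fix $\eta\in(0,1/2]$. Let $J=\lceil\sqrt N/\eta\rceil$ and $G=\{(j-\frac12)/J:1\le j\le J\}$. Throughout this subsection, $\lambda$ is a product measure on $G^N$ whose marginals give every point of $G$ mass at least $\eta/J$.

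**Lemma 2.** Every distribution $\nu$ on $G^N$ satisfies $W_2^2(\nu,\lambda)\le(\mathrm{KL}(\nu\|\lambda)+1)/\eta^2$.

*Proof.* Let $\gamma_N$ be the standard Gaussian measure on $\mathbb R^N$. Talagrand's inequality [16] states that $W_2^2(\tilde\nu,\gamma_N)\le2\,\mathrm{KL}(\tilde\nu\|\gamma_N)$ for every probability measure $\tilde\nu$.

Let $F_i^{-1}$ be the quantile function of the $i$-th marginal of $\lambda$. If $F_i^{-1}(u)$ and $F_i^{-1}(v)$ are $j\ge1$ grid steps apart, then $j-1$ atoms lie strictly between them, so $|u-v|\ge(j-1)\eta/J$. Therefore

$$|F_i^{-1}(u)-F_i^{-1}(v)|\le|u-v|/\eta+1/J.$$

Let $\Phi$ be the standard normal distribution function, and put $\Psi(x)=(F_i^{-1}(\Phi(x_i)))_i$. This map sends $\gamma_N$ to $\lambda$, and

$$|\Psi(x)-\Psi(x')|_2\le\frac{|x-x'|_2}{\eta\sqrt{2\pi}}+\eta.$$

Let $\tilde\nu$ have density $(\nu/\lambda)\circ\Psi$ with respect to $\gamma_N$. Then $\Psi$ sends $\tilde\nu$ to $\nu$, and $\mathrm{KL}(\tilde\nu\|\gamma_N)=\mathrm{KL}(\nu\|\lambda)$. Applying $\Psi$ to an optimal coupling gives

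$$W_2(\nu,\lambda)\le\eta^{-1}\sqrt{\mathrm{KL}(\nu\|\lambda)/\pi}+\eta.$$

Square this, and use $2/\pi\le1$ and $2\eta^4\le1$. ∎

The next lemma is the aging attack.

**Lemma 3.** Let $K$ take values in a standard Borel space and let $Z$ take values in $G^N$. Suppose that $\Pr[Z=z\mid K]\ge(\eta/J)^N$ for all $z$, and that

$$\mathbb E\,\mathrm{KL}(\mathrm{Law}(Z\mid K)\,\|\,\lambda)\le H-1.$$

Then there are Markov kernels $A$ and $(E_\kappa)_\kappa$ on $G^N$, depending only on $\mathrm{Law}(K,Z)$, $H$ and $\eta$, with the following properties. Draw $Y\sim A(Z,\cdot)$, an independent copy $K'$ of $K$, and $X\sim E_{K'}(Y,\cdot)$. Then:

1. $\mathbb E\|Y-Z\|\le\eta$ and $\mathbb E\|X-Y\|\le2\sqrt{H/N}/\eta$.
2. There is a law $\mathbb S$ of $(K,K',X)$ that is symmetric in $K$ and $K'$ and satisfies
$$\mathrm{KL}\big(\mathbb S\,\|\,\mathrm{Law}(K,K',X)\big)\le\frac{8H^2}{\eta^4N}.$$
3. Under $\mathbb S$, the pair $(K,X)$ has the true law of $(K,Y)$.

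*Proof.* Let $\mu=\mathrm{Law}(Z)$, $B=4H/\eta^2$ and $T=\eta^2N/B$.

**Stage 1: an aged mark is cheap to insert.** Let $A$ be any kernel that preserves $\mu$. Let $Y\sim A(Z,\cdot)$ and $\nu_\kappa=\mathrm{Law}(Y\mid K=\kappa)$, and write $I(A)=I(K;Y)$. By data processing,

$$\mathbb E\,\mathrm{KL}(\nu_K\|\lambda)=I(A)+\mathrm{KL}(\mu\|\lambda)\le I(K;Z)+\mathrm{KL}(\mu\|\lambda)\le H-1.$$

In particular $\mathrm{KL}(\mu\|\lambda)\le H-1$. Lemma 2 and the triangle inequality through $\lambda$ give

$$\mathbb E\,W_2^2(\mu,\nu_K)\le B. \tag{2}$$

We also have $\nu_\kappa(y)\ge(\eta/J)^N\sum_zA(z,y)\ge(\eta/J)^N\mu(y)>0$. This uniform bound justifies the differentiation in Stage 3.

**Stage 2: reversible walks move slowly.** Call a Markov generator $\mathcal L$ on $G^N$ *admissible* if it is reversible with respect to $\mu$ and

$$\sum_{y,x}\mu(y)\mathcal L(y,x)|x-y|_2^2\le B.$$

Consider all pairs $(e^{t_1\mathcal L_1}\cdots e^{t_m\mathcal L_m},\ t_1+\dots+t_m)$ with $t_j\ge0$ and each $\mathcal L_j$ admissible. Let $\mathcal C$ be the closure of this set. Every $(A,t)\in\mathcal C$ has $\mu A=\mu$, and we claim that

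$$\mathbb E|Y-Z|_2^2\le Bt. \tag{3}$$

By continuity it suffices to treat a finite product. Let $(Y_s)_{0\le s\le t}$ be the corresponding chain started from $\mu$, with generator $\mathcal L_s$ at time $s$. Put $b_s(y)=\sum_x\mathcal L_s(y,x)(x-y)$. Then

$$\mathcal M=Y_t-Y_0-\int_0^tb_s(Y_s)\,ds$$

is the final value of a martingale started at zero. Its second moment is the expected sum of the squared jumps, which is at most $Bt$.

The chain has marginal $\mu$ at all times, and each $\mathcal L_s$ is reversible. Its time reversal therefore has generator $\mathcal L_{t-s}$ at time $s$. So

$$\mathcal M'=Y_0-Y_t-\int_0^tb_s(Y_s)\,ds$$

also has second moment at most $Bt$. Since $Y_t-Y_0=(\mathcal M-\mathcal M')/2$, inequality (3) follows.

**Stage 3: choosing when to stop.** The function $I(A)+Ht/T$ is continuous on $\mathcal C$ and has compact sublevel sets. Fix a minimizer $(A,t)$. Comparison with $(\mathrm{Id},0)$ gives $t\le T$. By (3), $\mathbb E|Y-Z|_2^2\le\eta^2N$. Cauchy–Schwarz then gives $\mathbb E\|Y-Z\|\le\eta$.

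For this $A$, let $\Gamma_\kappa$ be an optimal $W_2$ coupling of $\mu$ and $\nu_\kappa$. Take the lexicographically least one, which is measurable in $\kappa$. Define

$$E_\kappa(y,x)=\frac{\Gamma_\kappa(y,x)}{\mu(y)},\qquad\Gamma=\mathbb E\,\Gamma_K,\qquad\bar\Gamma(y,x)=\frac{\Gamma(y,x)+\Gamma(x,y)}2.$$

The pair $(Y,X)$ has law $\Gamma$. Hence (2) gives $\mathbb E\|X-Y\|\le\sqrt{B/N}$, which completes property 1.

Both marginals of $\Gamma$ equal $\mu$. By (2), the generator $\mathcal L(y,x)=\bar\Gamma(y,x)/\mu(y)-\mathbf 1\{x=y\}$ is admissible. So $(Ae^{s\mathcal L},t+s)\in\mathcal C$ for all $s\ge0$.

Put $\phi_\kappa=\nu_\kappa/\mu$. The conditional law $\pi_y$ of $K$ given $Y=y$ has density $\kappa\mapsto\phi_\kappa(y)$ with respect to the law of $K$. Differentiating $I(Ae^{s\mathcal L})=\mathbb E\,\mathrm{KL}(\nu_Ke^{s\mathcal L}\|\mu)$ gives

$$\frac{d}{ds}I(Ae^{s\mathcal L})\Big|_{s=0}=\sum_{y,x}\bar\Gamma(y,x)\,\mathbb E\Big[\phi_K(y)\log\frac{\phi_K(x)}{\phi_K(y)}\Big]=-\sum_{y,x}\bar\Gamma(y,x)\,\mathrm{KL}(\pi_y\|\pi_x).$$

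By minimality, this derivative is at least $-H/T$. Since $\bar\Gamma$ is symmetric and $\Gamma\le2\bar\Gamma$,

$$\mathbb E\,\mathrm{KL}(\pi_X\|\pi_Y)\le\frac{2H}T=\frac{8H^2}{\eta^4N}. \tag{4}$$

**Stage 4: the symmetric law.** Under the true law, $K$ has conditional law $\pi_Y$ given $(K',Y,X)$. Define $\mathbb S$ by keeping the law of $(K',Y,X)$, drawing $K$ from $\pi_X$ instead, and discarding $Y$. The chain rule, data processing and (4) give the divergence bound.

By construction, $(K',X)$ has the true law of $(K,Y)$, so $K'$ has conditional law $\pi_X$ given $X$. Under $\mathbb S$, the two keys are thus independent draws from $\pi_X$ given $X$. This proves the symmetry and property 3. ∎

### A.3 Proof of Theorem 2

**The attack.** Define a channel $\Lambda$ from $[0,1]$ to $G$. With probability $\eta$ it returns a uniform point of $G$. Otherwise it adds Laplace noise of scale $\eta$ and rounds to the nearest point of $G$. Every output has probability at least $\eta/J$, and

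$$\mathbb E|\Lambda(x)-x|\le3\eta,\qquad\mathrm{KL}(\Lambda(x)\|\Lambda(x'))\le|x-x'|/\eta.$$

The adversary obtains $Z$ by applying $\Lambda$ independently to each coordinate of $\rho(Q)$. Let $\lambda$ be the law obtained by doing the same to $\theta\sim\tau^{\otimes N}$. It is a product measure of the kind required in A.2.

Since $\theta$ is independent of $K_o$, joint convexity of relative entropy and (1) give

$$\mathbb E\,\mathrm{KL}(\mathrm{Law}(Z\mid K_o)\,\|\,\lambda)\le\frac N\eta\,\mathbb E\|\rho(Q)-\theta\|\le\frac k\eta. \tag{5}$$

The adversary draws $Y$ and $X$ as in Lemma 3 and outputs $R=P_X$. The choices of $\eta$, $K$ and $K'$ are given below. In both parts $k\le\eta N$, so

$$\varepsilon\le\eta L_+,\qquad\mathbb E\|Y-\theta\|\le k/N+3\eta+\eta\le5\eta. \tag{6}$$

**Part (a).** Put $u=(k+1)/\sqrt N$. We may assume $u\le1/16$, since otherwise the claimed bound is negative. Take any $\eta\in[u^{1/4},1/2]$, so that $k/N\le u\le\eta$. Apply Lemma 3 with $K=K_o$, $K'=K_t$ and $H=(k+1)/\eta$.

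The divergence in Lemma 3 is at most $8u^2/\eta^6\le8\eta^2$. By Pinsker's inequality, the true law is within $2\eta$ of $\mathbb S$ in total variation. By Lemma 1, for one of the two orders the verifier fails with probability at least $1/2-2\eta$.

Since $N^{-1/2}\le u$, we have $H/N\le u^2/\eta\le\eta^7$. Thus $\mathbb E\|X-Y\|\le2\eta^{5/2}\le\eta$. By (1) and (6), $\mathbb E\,W_1(Q,R)\le7\eta L_+$. Markov's inequality gives

$$\mathrm{err}_1(\delta)\ge\frac12-2\eta-\frac{7\eta}a\ge\frac12-\frac{9\eta}a.$$

Taking $\eta=u^{1/4}$ proves (a).

**Part (b).** Here the verifier's failures may be rare, so we must show that they also occur when the attack stays within budget. We do this by attaching a short witness of the host to the key.

Let $\eta=a/120$ and $s=\lceil k+\sqrt N\rceil$, and take $c\le\eta$. The witness $V$ consists of:

- independent uniform indices $i_1,\dots,i_s\in[N]$;
- the values $\bar\theta_{i_j}$, obtained by rounding $\theta_{i_j}$ to one of at most $2/\eta$ levels with error at most $\eta/2$;
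- the bit $\chi=\mathbf 1\{W_1(P_\theta,Q)\le\delta/2\}$.

Let $K=(K_o,V)$. Neither the verifier nor the adversary sees $V$. The adversary builds an independent copy $K'=(K_t,V')$ by simulating the embedding of a fresh host with its own key.

The indices are independent of $(K_o,Z)$. Hence conditioning on $V$ increases the left side of (5) by

$$I(V;Z\mid K_o)\le s\log(2/\eta)+\log2.$$

Lemma 3 therefore applies with $H=4s/\eta$. Its divergence bound is

$$\zeta:=\frac{128s^2}{\eta^6N}.$$

Let $\mathcal A$ be the event that $\chi=1$ and $\frac1s\sum_j|X_{i_j}-\bar\theta_{i_j}|\le a/4$. It depends only on $(K,X)$. By property 3 of Lemma 3, its probability under $\mathbb S$ equals the true probability of the same event with $Y$ in place of $X$. The indices are independent of $(\theta,Y)$, so (6) and Markov's inequality give

$$\mathbb S(\mathcal A^c)\le\frac{2\eta}a+\frac{5.5\,\eta}{a/4}\le\frac14.$$

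Adjoin the other keys and the verifier's randomness to both laws. This does not change the divergence. Choose the order given by Lemma 1, and let $\mathcal E$ be the event that $\mathcal A$ holds and the verifier does not return $o$. Then $\mathbb S(\mathcal E)\ge1/4$. Data processing gives

$$\zeta\ge\mathbb S(\mathcal E)\log\frac1{\Pr[\mathcal E]}-\log2,\qquad\text{so}\qquad\Pr[\mathcal E]\ge\frac{e^{-4\zeta}}{16}.$$

Under the true law, the indices in $V$ are independent of $(\theta,X)$. By Hoeffding's inequality,

$$\Pr\big[\mathcal A\text{ and }\|X-\theta\|>a/2\big]\le e^{-2s(a/4-\eta/2)^2}\le e^{-sa^2/10}.$$

If $\mathcal A$ holds and $\|X-\theta\|\le a/2$, then $W_1(Q,R)\le\delta/2+aL_+/2=\delta$. Therefore

$$\mathrm{err}_1(\delta)\ge e^{-4\zeta}/16-e^{-sa^2/10}.$$

For $c$ small and $N_0$ large in terms of $a$, both $4\zeta$ and $\log32$ are at most $sa^2/20$. The right side is then at least $e^{-4\zeta}/32$. Finally, $s^2\le2k^2+8N$, which proves (b). ∎

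### A.4 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* The adversary draws a fresh $\theta'$, computes $Q'=\mathrm{Emb}(P_{\theta'},K_t)$, and outputs $R=(Q+Q')/2$. The pairs $(K_o,Q)$ and $(K_t,Q')$ are independent and identically distributed, so Lemma 1 applies. Also,

$$2W_1(Q,R)\le W_1(Q,Q')\le L_+\|\theta-\theta'\|+W_1(P_\theta,Q)+W_1(P_{\theta'},Q').$$

By Hoeffding's inequality, $\|\theta-\theta'\|\le\Delta+\gamma$ except with probability $e^{-2\gamma^2N}$. By Markov's inequality, the last two terms sum to at most $\gamma L_+$ except with probability $2\varepsilon/(\gamma L_+)$. When both hold, $W_1(Q,R)\le\delta$. ∎

*Proof of Corollary 4.* For the upper bounds, take $g=(\Delta/2-\delta/L_-)/3$ in Theorem 1. For $q=1$, take $p=C'\sqrt{\log(1/\alpha)/N}$. Then $pN\ge C'\max\{\sqrt N,\log(1/\alpha)\}$, so both error terms are at most $\alpha/2$ for large $C'$. For $q=0$, take $p=3\log(2M/\alpha)/(g^2N)$. In both cases $p\le1$ when $c$ is small and $N$ is large.

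For the lower bound, suppose $\mathrm{err}_1(\delta)\le\alpha\le1/3$. Theorem 2(a) gives $k=\Omega(\sqrt N)$. If $k$ is in the range of Theorem 2(b), then

$$\log(1/\alpha)\le C(1+k^2/N)=O(k^2/N).$$

Otherwise $k=\Omega(N)$, and the same conclusion follows from $\log(1/\alpha)\le cN$. Substituting $\varepsilon=kL_-/N$ finishes the proof. ∎

### A.5 Finitely Many Rows

Let $b=\max_i\sup|f_i|$, which is $1/2$ in Example 1 and $2^{d-1}$ in Example 2. Fix $b$. We show that Corollary 4 remains true when the adversary sees $n$ independent rows of $Q$ and the verifier sees $m$ independent rows of $R$, provided $n,m\ge C''N$ for a suitable constant $C''$.

*The verifier.* Let $\hat R$ be the empirical distribution of its rows. Then

$$\mathbb E\|\rho(\hat R)-\rho(R)\|\le\sum_ib\sqrt{R(\mathcal X_i)/m}\le b\sqrt{N/m}.$$

Changing one row changes this distance by at most $2b/m$. For $m\ge4b^2N/g^2$, McDiarmid's inequality shows that it exceeds $g$ with probability at most $e^{-N/2}$.

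Include the sampling randomness in $\mathcal F$ and use $r=\rho(\hat R)$ in A.1. Theorem 1 then holds for $\delta\le L_-(\Delta/2-4g)$, with $e^{-N/2}$ added to the error.

*The adversary.* It uses a Poisson number of rows with mean $n/2$. This number exceeds $n$ with probability at most $e^{-n/6}$. It replaces $\rho_i(Q)$ by $\hat\theta_i=\frac12+\frac{2N}n\sum_{\text{rows }x}f_i(x)$, clipped to $[0,1]$.

Let $\hat\theta^0$ be the same statistic for rows of $P_\theta$. Its coordinates are independent, because Poisson samples in disjoint cells are independent and cell $i$ depends only on $\theta_i$. Define the product measure $\lambda$ by applying $\Lambda$ to $\hat\theta^0$.

Coupling the rows optimally gives $\mathbb E\|\hat\theta-\hat\theta^0\|\le k/N$, so the bound (5) is unchanged. Before clipping, $\hat\theta_i^0$ has mean $\theta_i$ and variance at most $2b^2N/n$ given $\theta$. For $n\ge2b^2N/\eta^2$, the bound $5\eta$ in (6) therefore becomes $6\eta$.

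Part (a) now gives error at least $1/2-10\eta/a-e^{-n/6}$ whenever $u\le\eta^4$. With $\eta=a/100$, this exceeds $1/3$. In part (b) we still have $\mathbb S(\mathcal A^c)\le28\eta/a<1/4$, and the extra term $e^{-n/6}$ changes only the constant $C$. Both values of $\eta$ are constants, so $O(N)$ rows suffice. ∎
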